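# Networked Smith Predictors under Packet Reordering: Exact Gains and a Channel Model that Reduces Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a filtered Smith predictor for a known single-input single-output linear plant. The measurements travel in packets that are never lost and whose delays vary by at most $\tau$ samples. A small gain criterion of Steinberger and Horn certifies such loops using one constant for each of three receiver protocols. For the two protocols that accept outdated packets, those constants are in general smaller than the actual $\ell_2$ gain, and for unnumbered packets we give an unstable loop that passes the test. We determine the exact gains for all three protocols and every $\tau$. For unnumbered packets the gain is asymptotically $1.554\,\tau$, and no smaller constant guarantees stability. We then place a four-tap model of the channel inside the predictor. This lowers the constant to at most $(7\tau+2)/8$ for all three protocols. For unnumbered packets, every pure-delay model has gain at least $0.92\,\tau$, and no stable rational model with unit dc gain admits a constant below $(14\tau+1)/18$.

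## I. Introduction

The Smith predictor [1] and its filtered version [2] compensate a constant dead time. In a networked loop each measurement has its own delay, so packets can overtake each other or arrive together. Stability then depends on how the receiver selects and holds samples.

Kao and Lincoln [3] treated time-varying delays by the small gain theorem, with the increments of the delayed signal as input of the uncertainty. Steinberger and Horn carried this approach over to packetized channels [4] and to the filtered Smith predictor [5]. Their criterion [5, Thm. 2] reads $\|M\|_\infty\alpha<1$, where $M$ is a nominal closed-loop transfer function and $\alpha$ depends on the protocol. In [6] they lowered $\alpha$ by designing the predictor for an additional constant delay. For unnumbered packets and $3\le\tau\le50$, their tabulated constants lie between $0.90\,\tau$ and $0.93\,\tau$. These are the smallest values known to us. The gains in [5] and [6] are evaluated with constant inputs, which in general gives only lower bounds.

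Exact gains are known for sample-and-hold operators whose delay resets to zero, in continuous time [7] and in discrete time [8]. Upper bounds for asynchronous sample-and-hold links are given in [9]. These operators preserve the order of the samples. Arbitrary delays in an interval are often approximated by the mean of the two extreme delays [10], [11]. Our channel model builds on this two-term approximation and on the delay shift of [6].

The contributions are as follows.

(a) We show by an explicit example that the criterion of [5] can accept an unstable loop.

(b) We compute the exact gains for the predictor of [5] under all three protocols. For two of them, including the one without packet numbers, we prove that no smaller constant is valid.

(c) We give a four-tap channel model whose gain is at most $(7\tau+2)/8$. For every $2\le\tau\le50$ its gain is below the value tabulated in [6] for unnumbered packets.

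(d) For unnumbered packets we prove lower bounds over all models. They show that the values in [6] underestimate the gain for $3\le\tau\le50$, and that our constant is asymptotically within a factor $9/8$ of the best possible one.

Section II describes the loop and Section III the counterexample. Section IV states the criteria, and Section V concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or $\ell_2$ norm, or the norm induced by it. A transfer function is identified with its convolution operator. The bracket $[\cdot]$ equals one if the enclosed statement holds and zero otherwise. The all-ones vector is $\mathbf 1$, and $\preceq$ is the semidefinite order.

## II. Problem Formulation

The plant is $y=\hat PD(u+w)$, where $w$ is a disturbance. The factor $D=z^{-\hat\tau}$ collects the plant delay and the smallest network delay.

**Assumption 1 (Network).** Packet $j\in\mathbb Z$ contains $y_j$ and arrives at time $j+\tau_j$. Here $\tau_j\in\{0,\dots,\tau\}$ is arbitrary and $\tau\ge1$.

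**Definition 1 (Protocols [5]).** At time $k$ the receiver uses the sample with index $s(k)$. If nothing arrives, then $s(k)=s(k-1)$. Otherwise it takes

- under $\mathcal P_1$, the newest packet received so far;
- under $\mathcal P_2$, the newest packet arriving at time $k$;
- under $\mathcal P_3$, any packet arriving at time $k$.

We call $d_k=k-s(k)$ the *age* and an admissible sequence $s$ a *pattern*.

Protocol $\mathcal P_3$ needs no packet numbers. Loop signals vanish for $k<0$. A network that starts at time zero is covered by taking $\tau_j=0$ for $j<0$, and it can reproduce any pattern after a finite transient.

With reference $r$ and measurement noise $\eta$, the controller is

$$u=C(Vr-Hu-F\hat y),\qquad \hat y_k=y_{s(k)}+\eta_k,\qquad H=\hat P(1-FDG).\tag{1}$$

The transfer function $G$ is the predictor's *channel model*. The choice $G=1$ gives the predictor of [5], and $G=z^{-a}$ gives that of [6].

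**Assumption 2 (Nominal design).** All transfer functions are scalar, real rational and proper, and $\hat PD$ is strictly proper. The controller $C$ internally stabilizes $\hat P$. The blocks $V,F,G,H$ are stable, and $G(1)=1$.

The loop is called *stable* if the map $(r,w,\eta)\mapsto(u,y)$ has a finite $\ell_2$ gain, uniformly over all patterns. Define

$$M=(1-z^{-1})\,DF\,\frac{C\hat P}{1+C\hat P},\qquad g=\frac{1-G}{1-z^{-1}}=\sum_{l\ge0}g_lz^{-l},\tag{2}$$

and the operators

$$(Av)_k=\sum_{i=s(k)+1}^{k}v_i,\qquad E=A-g.\tag{3}$$

For $v=(1-z^{-1})y$ we have $(Ev)_k=(Gy)_k-y_{s(k)}$, so $E$ describes the error of the channel model.

**Definition 2.** Fix a protocol and a model $G$. The *gain* of $G$ is the supremum of $\|E\|$ over all patterns. A constant $\alpha>0$ is *valid* if every loop that satisfies Assumption 2 with this $G$ and

$$\|M\|_\infty\,\alpha<1\tag{4}$$

is stable.

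The gain is a valid constant (Lemma 1 in Appendix A). Our aim is to compute it and to make it small by the choice of $G$.

## III. Why Constant Inputs Do Not Suffice

For $G=1$, the constants in [5, Thm. 2] are $\tau$ for $\mathcal P_1$ and

$$\tilde\alpha_2=\max\left\{1,\sqrt{\frac{\tau(14\tau^2-9\tau+1)}{6(\tau+1)}}\right\},\qquad \tilde\alpha_3=\sqrt{\frac{\tau(14\tau+1)}6}\tag{5}$$

for $\mathcal P_2$ and $\mathcal P_3$.

**Example 1.** Let $\tau=1$, $\hat P=F=V=G=1$, $D=z^{-1}$ and

$$C=\frac{0.63\,z(z+1)}{0.37z^2-0.63z-0.9999}.$$

Then $C/(1+C)=0.63z(z+1)/(z^2-0.9999)$, so Assumption 2 holds. Moreover,

$$M=z^{-1}f(z^2),\qquad f(\zeta)=0.63\,\frac{\zeta-1}{\zeta-0.9999}.$$

Hence $\|M\|_\infty\tilde\alpha_3=(1.26/1.9999)\sqrt{2.5}<0.997$, and the test of [5] is passed.

Let packets $2n$ and $2n+1$ arrive together at time $2n+1$, and let the receiver take the older one. Then

$$(Av)_{2n+1}=v_{2n+1},\qquad (Av)_{2n+2}=v_{2n+1}+v_{2n+2}.$$

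The unforced loop obeys $v=MAv$, see Appendix A. This equation has the solution $v_{2n+1}=\zeta^n$, $v_{2n+2}=f(\zeta)\zeta^n$ whenever $f(\zeta)(1+f(\zeta))=\zeta$. The left side exceeds $1.012$ at $\zeta=1.01$ and is less than $2$ at $\zeta=2$. There is therefore a root $\zeta>1.01$, and the loop is exponentially unstable under $\mathcal P_3$.

In this example $A$ is block diagonal with blocks $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. A constant input is amplified by $\sqrt{2.5}=1.581$, whereas the norm is $1.618$.

## IV. Stability Analysis Based on the Small Gain Theorem

### A. Exact gains for the standard predictor

Define the symmetric matrix $K$ by

$$K_{pq}=1+[p+q\ge\tau+2]-[p=q=0],\qquad p,q\in\{0,\dots,\tau\},\tag{6}$$

and let $K'$ be $K$ without its last row.

**Theorem 1 (Standard predictor).** Let Assumptions 1 and 2 hold with $G=1$. The gains under $\mathcal P_1,\mathcal P_2,\mathcal P_3$ are

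$$\alpha_1=\tau,\qquad 
\alpha_2=\begin{cases}\|K'\|,&\tau\ne2,\\ \sqrt{2+2\sqrt2},&\tau=2,\end{cases}\qquad 
\alpha_3=\|K\|.\tag{7}$$

The loop is stable if (4) holds with the respective gain. For $\mathcal P_1$ and $\mathcal P_3$ no smaller constant is valid.

*Proof:* See Appendix B.

**Remark 1.** The value $\alpha_1$ agrees with [4], [5]. The constants (5) equal $\|K'\mathbf 1\|/\|\mathbf 1\|$ (for $\tau\ge2$) and $\|K\mathbf 1\|/\|\mathbf 1\|$. The maximizing singular vectors are unique up to scaling and are not constant. Hence $\tilde\alpha_2<\alpha_2$ for $\tau\ge2$, and $\tilde\alpha_3<\alpha_3$ for all $\tau$. In particular, $\tilde\alpha_3$ is not valid for any $\tau$. Table I lists the first values.

| $\tau$ | $\tilde\alpha_2$ [5] | $\alpha_2$ | $\tilde\alpha_3$ [5] | $\alpha_3$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1.581 | 1.618 |
| 2 | 2.082 | 2.197 | 3.109 | 3.214 |
| 3 | 3.536 | 3.630 | 4.637 | 4.783 |

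*Table I. Earlier constants and exact gains for $G=1$.*

**Remark 2.** Viewed as step functions on $[0,1]^2$, the matrices $K$ converge in $L^2$ to the kernel $1+[x+x'\ge1]$. This kernel has the positive eigenfunction $\sin(\theta x+\arctan\frac12)$ with eigenvalue $1/\theta$, where $\theta=\arctan\frac34$. Deleting one row changes $\|K\|$ by $O(\sqrt\tau)$. Thus $\alpha_2/\tau$ and $\alpha_3/\tau$ both tend to $1/\arctan\frac34=1.554\ldots$

### B. A predictor with a four-tap channel model

Let

$$m=\tfrac12,\ 0.95,\ 1.27,\ 1.65\quad\text{for }\tau=1,2,3,4,\qquad m=\frac{3\tau+2}8\quad\text{for }\tau\ge5.\tag{8}$$

Write $m=n+\phi$ with $n=\lfloor m\rfloor$, and define

$$G_*(z)=\tfrac12-\tfrac12z^{-\tau}+(1-\phi)z^{-\tau-n}+\phi z^{-\tau-n-1}.\tag{9}$$

**Theorem 2 (Four-tap model).** Let Assumptions 1 and 2 hold with $G=G_*$. Under each of $\mathcal P_1,\mathcal P_2,\mathcal P_3$ the gain is exactly

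$$\alpha_*=\frac\tau2+m\le\frac{7\tau+2}8.\tag{10}$$

The loop is stable if $\|M\|_\infty\alpha_*<1$, and no smaller constant is valid for $G_*$.

*Proof:* See Appendix C.

**Remark 3.** For a stable plant, $G=1$ can be replaced by $G_*$ without changing $C$, $F$ or $M$. The certified delay variation under $\mathcal P_2$ and $\mathcal P_3$ then grows asymptotically by more than $77\%$ compared with Theorem 1.

For an unstable plant, $F$ must be redesigned so that $1-FDG_*$ cancels the unstable poles, and this changes $M$. The redesign requires $G_*\neq0$ at those poles, which always holds for real poles $z\ge1$.

**Remark 4.** Theorem 2 is intended for $\mathcal P_2$ and $\mathcal P_3$. Under $\mathcal P_1$ the age never exceeds $\tau$, and the known two-term model $(1+z^{-\tau})/2$ of [10], [11] already has gain $\tau/2$.

### C. Limits for other channel models

**Theorem 3 (Lower bounds).** Let Assumption 1 hold with protocol $\mathcal P_3$.

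(a) For every stable real rational $G$ with $G(1)=1$, no constant smaller than $(14\tau+1)/18$ is valid.

(b) For every integer $a\ge0$, the gain of $G=z^{-a}$ is at least $0.92\,\tau$.

*Proof:* See Appendix D.

Table II compares these results with [6, Table I]. For $7\le\tau\le50$, all entries of that table are below $0.92\,\tau$. For $3\le\tau\le6$, it uses $a=\tau-1$, and its entries are below the bound (21) of Appendix D. So none of the entries with $\tau\ge3$ bounds the gain. The constant $\alpha_*$ is nevertheless smaller than each entry with $\tau\ge2$. For $\tau\ge10$ this follows from $\alpha_*\le0.9\,\tau$.

| $\tau$ | 2 | 3 | 4 | 5 | 6 | 10 | 50 |
|---|---|---|---|---|---|---|---|
| value stated in [6] | 2 | 2.784 | 3.688 | 4.626 | 5.538 | 9.092 | 45.233 |
| gain of that model is at least | 2 | 3.10 | 3.96 | 4.84 | 5.73 | 9.2 | 46 |
| $\alpha_*$ (Theorem 2) | 1.95 | 2.77 | 3.65 | 4.625 | 5.5 | 9 | 44 |
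| lower bound for every $G$ | 1.61 | 2.38 | 3.16 | 3.94 | 4.72 | 7.83 | 38.9 |

*Table II. Constants for unnumbered packets.*

## V. Summary and Outlook

We determined the exact gains in the small gain test for networked Smith predictors. The values used so far for receivers that accept outdated packets are in general too small. A four-tap channel model yields a proven constant that is lower than those values for every $\tau\ge 2$ in the range compared.

Two questions remain open. For unnumbered packets, the best constant over all models lies between $(14\tau+1)/18$ and $(7\tau+2)/8$, and we have not determined it. For $\mathcal P_2$ with $G=1$ we know the exact gain, but not whether a smaller constant is valid. Packet losses and plant uncertainty were not considered.

## Appendix A: The Small Gain Condition and Its Converse

**Lemma 1.** The gain is a valid constant.

*Proof:* Put $\hat S=(1+C\hat P)^{-1}$, $\hat T=C\hat P\hat S$, $T=DF\hat T$ and $e=\hat y-Gy$. Since $FGD\hat P=\hat P-H$, equation (1) gives

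$$u=C\hat S(Vr-Fe+Hw)-\hat Tw,\qquad y=-Te+D\big(\hat TVr+(\hat P\hat S+\hat TH)w\big).\tag{11}$$

All transfer functions in (11) are stable. With $v=(1-z^{-1})y$ we have $e=\eta-Ev$. Therefore $v=MEv+v_0$, where $v_0$ is a stable linear function of $(r,w,\eta)$.

The operator $ME$ is strictly causal. Under (4) its norm is bounded away from one, uniformly over the patterns. This bounds $\|v\|$ and $\|e\|$, and (11) then bounds $\|u\|$ and $\|y\|$. ∎

Suppose that the ages of a pattern are $N$-periodic. Then $E$ maps the $N$-dimensional space

$$\mathcal V_\Omega=\{v:\ v_{k+N}=e^{\mathrm jN\Omega}v_k\}$$

into itself. Let $E_\Omega$ be this restriction, with the Euclidean norm over one period. By the Fourier transform of the lifted system, $\|E\|=\max_\Omega\|E_\Omega\|$, and $\|E_\Omega\|$ is continuous in $\Omega$.

We call a periodic pattern *reversible* if $A_{ki}=A_{c-i,c-k}$ for some integer $c$ and all $k,i$. Constant delays are reversible.

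**Lemma 2.** If a reversible pattern is admissible, then no $\alpha<\|E\|$ is valid.

*Proof:* Choose $\Omega$ with $N\Omega\notin\pi\mathbb Z$ and $\sigma:=\|E_\Omega\|>\alpha$. The harmonics $e^{\mathrm j\omega_lk}$ with $\omega_l=\Omega+2\pi l/N$, $0\le l<N$, form an orthogonal basis of $\mathcal V_\Omega$.

The antilinear involution $(Jv)_k=\overline{v_{c-k}}$ multiplies each harmonic by a number of modulus one. Reversibility gives $E_\Omega^*=JE_\Omega J$, and hence $(JE_\Omega)^2=E_\Omega^*E_\Omega$.

Let $x$ be an eigenvector of $E_\Omega^*E_\Omega$ for $\sigma^2$. Set $v=\sigma x+JE_\Omega x$, or $v=\mathrm jx$ if this vector vanishes. Then $Ev=\sigma Jv$. (This is the usual argument for Takagi's factorization.) Each Fourier coefficient of $Ev$ thus has $\sigma$ times the modulus of the corresponding coefficient of $v$. Consequently there are numbers $\mu_l$ with $|\mu_l|=1/\sigma$ such that $v=MEv$ whenever $M(e^{\mathrm j\omega_l})=\mu_l$ for all $l$.

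The points $1$, $e^{\mathrm j\omega_l}$ and $e^{-\mathrm j\omega_l}$ are distinct. At these points $\zeta$ we interpolate the values $0$, $\mu_l$ and $\bar\mu_l$ by a linear combination $M$ of the functions

$$(\zeta/z)^2\big((1+\zeta/z)/2\big)^L.$$

On the unit circle, each function has modulus at most one and equals one at $\zeta$. It tends to zero uniformly away from $\zeta$ as $L\to\infty$. Hence the interpolation matrix tends to the identity, and $\|M\|_\infty\to1/\sigma$. By uniqueness, $M$ has real coefficients. For large $L$, condition (4) holds.

The function $T=M/(1-z^{-1})$ is a polynomial in $z^{-1}$ that is divisible by $z^{-2}$. The loop with $\hat P=F=V=1$, $D=z^{-1}$ and $C=zT/(1-zT)$ satisfies Assumption 2 and has this $M$.

The signals $e^*=-Ev$ and $y^*=-Te^*$ solve the unforced loop on $\mathbb Z$. Replacing $v$ by its real or imaginary part, we may take them real, with $y^*$ not decaying. Let $e$ be $e^*$ restricted to $k\ge0$, and put $y=-Te$. Then $y_k=y^*_k$ for large $k$. The noise $\eta_k=e_k-y_{s(k)}+(Gy)_k$ therefore decays exponentially. It produces the output $y\notin\ell_2$. ∎

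## Appendix B: Proof of Theorem 1

Here $E=A$. We use the Schur test [12] in the following form. If $0\le A\le B$ entrywise and $B^TB\nu\le\sigma^2\nu$ for a positive sequence $\nu$, then $\|A\|\le\sigma$.

A *run* is a string of labels $h,h-1,\dots,0$ with $0\le h\le\tau$. For a vector $f=(f_0,\dots,f_\tau)$, let $S_f(l)$ be the sum of the first $l$ terms of the periodic sequence $f_\tau,\dots,f_0,f_\tau,\dots$. Definition (6) says that

$$(Kf)_p=S_f(\tau+p).\tag{12}$$

**Lemma 3.** Let $0\le f_0\le\dots\le f_\tau$. In a concatenation of runs, any $l$ consecutive labels $q_1,\dots,q_l$ satisfy $\sum_if_{q_i}\le S_f(l)$.

*Proof:* By splitting off pieces of length $\tau+1$, we may assume $l\le\tau+1$. Suppose the last run that meets the window contributes $l-r$ labels. These are distinct, so their weight is at most the sum of the $l-r$ largest entries of $f$. Read backwards, the other $r$ labels are at most $0,1,\dots,r-1$. Their weight is therefore at most the sum of the next $r$ largest entries. ∎

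### 1) Protocol $\mathcal P_1$

Since $d_k\le\tau$, all row and column sums of $A$ are at most $\tau$. The constant delay $\tau$ attains $\|A\|=\tau$ and is reversible.

### 2) Protocol $\mathcal P_3$

Every $\tau+1$ consecutive instants contain an arrival. A packet selected at time $t$ has index at least $t-\tau$. Hence $A\le B$, where

$$B_{ki}=\big[\,i\le k\text{ and there is no arrival at any time }t\text{ with }i+\tau\le t\le k\,\big].\tag{13}$$

Label row $k$ by the time $p(k)$ since the last arrival at or before $k$. Label column $i$ by the time $q(i)$ from $i+\tau$ to the first arrival at or after $i+\tau$. Row $k$ has $\tau+p(k)$ consecutive ones, and column $i$ has $\tau+q(i)$ consecutive ones. The column labels read forwards, and the row labels read backwards, are concatenations of runs.

Let $f$ be the Perron vector of $K$. It is positive, and it is increasing by (12). Lemma 3 gives

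$$\sum_iB_{ki}f_{q(i)}\le\|K\|f_{p(k)},\qquad\sum_kB_{ki}f_{p(k)}\le\|K\|f_{q(i)}.$$

Thus $\|A\|\le\|K\|$.

For equality, use the *sawtooth pattern* of [5]. At each $t\in(\tau+1)\mathbb Z$, packets $t-\tau,\dots,t$ arrive and the oldest is selected. Then $A=B$, and the restriction of $A$ to periodic sequences is $K$ with permuted columns. By (13), this pattern is reversible with $c=-\tau$.

### 3) Protocol $\mathcal P_2$

*Step 1: Blocks.* Let $t<t'$ be consecutive instants at which the newest index received so far increases, and put $h=t'-t-1$. Packet $t'-1-\tau$ has arrived by time $t'-1$. Hence $s(t)\ge t+h-\tau$, and in particular $h\le\tau$. For $t<k<t'$ we have $s(k)\ge t+1-\tau$.

Thus $A\le B$, where $B$ has the form (3) with an age sequence made of *blocks*

$$\tau-h,\quad\tau,\ \tau+1,\ \dots,\ \tau+h-1\qquad(0\le h\le\tau).\tag{14}$$

We call the first row of a block its *head*, and the other rows its *tail rows* $p=0,\dots,h-1$. A block with $h=0$ is a *singleton*.

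*Step 2: $\tau\le2$.* For $\tau=1$ all ages are at most one, so the gain is $1=\|K'\|$.

For $\tau=2$, replace the block $(1,2)$ by the larger ages $(2,2)$. The remaining blocks are $(2)$ and $(0,2,3)$. Rows on opposite sides of a zero row have disjoint supports. So $B$ is a direct sum of pieces with ages $2,3,2,2,\dots$, and possibly one piece with all ages $2$, whose norm is at most $2$.

The Gram matrix of the rows of the infinite piece is tridiagonal, with diagonal $(2,3,2,2,\dots)$ and off-diagonal $(2,1,1,\dots)$. It has the positive eigenvector

$$\big(1/\sqrt2,\ 1,\ \sqrt2-1,\ (\sqrt2-1)^2,\ \dots\big)\in\ell_2$$

with eigenvalue $2+2\sqrt2$. This eigenvalue is therefore its norm, and it also bounds the finite pieces. The infinite piece occurs if packet $-1$ and all packets $j\ge1$ have delay $2$, and all others have delay $0$.

*Step 3: Lower bound for $\tau\ge3$.* For each $t\in(\tau+1)\mathbb Z$, let packet $t+1-\tau$ arrive at time $t+1$. Let the other packets among $t-\tau,\dots,t$ arrive at time $t$. The ages then repeat (14) with $h=\tau$. On periodic sequences, $A$ is $K'$ with a zero row added and permuted columns. Hence the gain is at least $\sigma:=\|K'\|$.

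*Step 4: Weights.* Let $\omega=(\omega_0,\dots,\omega_{\tau-1})$ and $\nu=(\nu_0,\dots,\nu_\tau)$ be positive vectors with $K'\nu=\sigma\omega$ and $K'^T\omega=\sigma\nu$. Both are nondecreasing. Normalize $\omega_0=1$, and let $R(l)$ be the sum of the $l$ largest entries of $\omega$. Then

$$\sigma\omega_p=S_\nu(\tau+p),\quad\sigma\nu_0=R(\tau-1),\quad\sigma\nu_1=R(\tau),\quad\sigma\nu_q=R(\tau)+R(q-2)\ \ (q\ge2).\tag{15}$$

In particular, $\delta:=\nu_1-\nu_0=1/\sigma$.

Renumber column $i$ as $i+\tau-1$. In a block that starts at $t$, the head then covers columns $t+h,\dots,t+\tau-1$, and tail row $p$ covers columns $t+1,\dots,t+\tau+p$.

Label columns $t,t+1,\dots,t+h$ by $0,h,h-1,\dots,1$. These labels form a concatenation of runs. Give a column with label $q$ the weight $\nu_q$, except that the column of a singleton gets the weight $\nu_1$. All weights are bounded by the entries of $\bar\nu=(\nu_1,\nu_1,\nu_2,\dots,\nu_\tau)$.

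Define the weight of a row as the total weight of the columns it covers, divided by $\sigma$. Its *nominal weight* is $\omega_0$ for a head and $\omega_p$ for tail row $p$. We claim:

$(\ast)$ Every final segment of a block has total weight at most its total nominal weight.

*Step 5: Rows.* Heads and tail rows $0$ cover at most $\tau$ columns. By Lemma 3, their row sums are at most $S_{\bar\nu}(\tau)=\sigma\omega_0$.

A tail row $p\ge1$ has row sum at most $S_{\bar\nu}(\tau+p)=\sigma\omega_p+\delta$. It covers the first column of the next block. If that block is not a singleton, this column has weight $\nu_0=\nu_1-\delta$, and the excess $\delta$ disappears.

Suppose now that the next block is a singleton. Then column $t+h+2$ forms a run by itself. For $p\ge2$, delete this column and apply Lemma 3 to the others. The row sum is at most

$$S_{\bar\nu}(\tau+p-1)+\nu_1=\sigma\omega_p-\big(R(\tau-p)-1\big)\delta\le\sigma\omega_p.\tag{16}$$

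Only tail row $1$ can still have an excess, and it is at most $\delta$.

- If $h=2$, its row sum is at most $\nu_2+3\nu_1+S_{\bar\nu}(\tau-3)=\sigma\omega_1-(R(1)-1)\delta$. There is no excess.
- If $h\ge3$ and $\tau\ge4$, then $R(\tau-2)\ge2$. By (16), tail row $2$ has a deficit of at least $\delta$.
- If $h=\tau=3$ and the singleton is followed by a block that is not a singleton, then column $t+5$ has weight $\nu_0$. Tail row $2$ has the deficit $\nu_3-\nu_1=\omega_2\delta\ge\delta$.
- If $h=\tau=3$ and two singletons follow, we lower the weight of column $t+5$ by $0.4\,\delta$. This increases no row sum. For $\tau=3$,
$$K'K'^T=\begin{bmatrix}3&3&4\\3&4&5\\4&5&7\end{bmatrix},\qquad\sigma^2=13.176\ldots,\qquad\omega=(1,\ 1.216\ldots,\ 1.632\ldots).$$
Tail row $2$ now has the deficit $(\omega_2-0.6)\delta>\delta$.

Every final segment that contains tail row $1$ also contains tail row $2$, if the latter exists. This proves $(\ast)$.

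*Step 6: Columns.* By $(\ast)$ and Lemma 3, any $l\le\tau$ consecutive rows that end with a block have total weight at most $R(l)$. Here Lemma 3 is applied backwards in time, with $f=(\omega_0,\omega_0,\omega_1,\dots,\omega_{\tau-1})$.

- A column with label $0$ in a block with $h\ge1$ is covered only by the $\tau-1$ rows before that block. Their weight is at most $R(\tau-1)=\sigma\nu_0$.
- A column with label $1$, or the column of a singleton, is covered only by the $\tau$ rows that end with its block. Their weight is at most $R(\tau)=\sigma\nu_1$.
- A column with label $q\ge2$ is covered only by the tail of its block and the $\tau-h+q-2$ rows before the block. Since $R$ is subadditive, their weight is at most
$$R(\tau)-R(\tau-h)+R(\tau-h+q-2)\le\sigma\nu_q.$$

It remains to check the lowered column for $\tau=3$. It is covered by tail row $2$ and by the two singletons. The first singleton has row sum at most $3\nu_1-0.4\delta=\sigma-(\omega_2+0.4)\delta$. The three rows therefore have total weight at most

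$$\omega_2+2-\frac{2\omega_2-0.2}{\sigma^2}<3.41<R(3)-0.4=\sigma(\nu_1-0.4\delta).$$

The Schur test gives $\|A\|\le\sigma$. The statements on validity follow from Lemmas 1 and 2. ∎

## Appendix C: Proof of Theorem 2

For the model (9),

$$g_l=\tfrac12\quad(0\le l<\tau),\qquad g_{\tau+l}=\min\{1,\max\{m-l,0\}\}\quad(l\ge0),\qquad\sum_lg_l=\alpha_*.$$

With zero delays we have $E=-g$, whose norm is $\alpha_*$. This pattern is reversible and admissible under all three protocols. By Lemmas 1 and 2, it remains to show $\|E\|\le\alpha_*$ for every pattern.

*Step 1: Reduction to finite matrices.* Assign to row $k$ the budget $\alpha_*\sum_lg_lv_{k-l}^2$. These budgets add up to $\alpha_*^2\|v\|^2$.

The entries of row $k$ are $[l<d_k]-g_l$. If $d_k\le\tau$, they have modulus $g_l$. By the Cauchy–Schwarz inequality, $(Ev)_k^2$ is then within its budget.

If $d_k>\tau$, no packet is selected at time $k$, so $d_k=d_{k-1}+1$. Also $d_k\le2\tau$. These rows therefore form stretches $k=t+p$, $p=1,\dots,h$, with ages $\tau+p$ and $h\le\tau$. We show that each stretch stays within its total budget.

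Write the column index as $t-\tau+j$. The stretch is the matrix $Z=X+Y$, where

$$X_{pj}=\tfrac12[p<j\le p+\tau],\qquad Y_{pj}=[j\le p]\big([j\ge1]-g_{\tau+p-j}\big).$$

Its budget is $\alpha_*\sum_jb_jv_{t-\tau+j}^2$, where

$$b=b^X+b^Y,\qquad b^X_j=\sum_pX_{pj},\qquad b^Y_j=\sum_{p\ge j}g_{\tau+p-j}.$$

We must prove

$$Q:=Z\operatorname{diag}(b)^{-1}Z^T\preceq\alpha_*I.\tag{17}$$

Columns with zero budget vanish and are omitted. Define $Q_X$ and $Q_Y$ in the same way from $(X,b^X)$ and $(Y,b^Y)$. Applying Cauchy–Schwarz in each column gives $Q\preceq Q_X+Q_Y$.

*Step 2: The matrix $Q_X$.* Let $\Pi=\mathbf 1\mathbf 1^T/h$. The nonzero columns of $X$ are supported on the sets $\{1,\dots,l\}$ and $\{l+1,\dots,h\}$ for $1\le l<h$, and $\tau-h+1$ times on $\{1,\dots,h\}$. Let $U_l$ be the partial sums of $x-\Pi x$, so that $U_0=U_h=0$. Pairing complementary sets gives

$$x^TQ_Xx=\frac\tau2\|\Pi x\|^2+\frac h2\sum_{l=1}^{h-1}\frac{U_l^2}{\psi_l},\qquad\psi_l=l(h-l).$$

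For $1\le l\le h-2$ we have $2U_lU_{l+1}\le U_l^2\psi_{l+1}/\psi_l+U_{l+1}^2\psi_l/\psi_{l+1}$. Together with $2\psi_l-\psi_{l-1}-\psi_{l+1}=2$, this yields

$$\|x-\Pi x\|^2=\sum_{l=1}^h(U_l-U_{l-1})^2\ge2\sum_{l=1}^{h-1}\frac{U_l^2}{\psi_l}.$$

This is a discrete form of the eigenvalue bound for the Anderson–Darling kernel [13]. Since $h\le\tau$, we obtain

$$Q_X\preceq\tfrac\tau4(I+\Pi)\preceq\tfrac\tau2I.\tag{18}$$

*Step 3: The matrix $Q_Y$.* Rows $p\le n$ of $Y$ are nonpositive and supported on $j\le0$. Rows $p>n$ are supported on $1\le j\le h-n$. Hence $Q_Y$ is block diagonal.

In the first block, $b_j^Y$ is the absolute column sum, and row $p$ has absolute sum $m-p$. By Cauchy–Schwarz this block is $\preceq mI$. For $h\ge n$, the sum of its entries is

$$\sum_{p=1}^n(m-p)\le\tfrac12\big(m-\tfrac12\big)^2.$$

The second block is present only if $k:=h-n\ge1$. It equals $LL^T/m$, where $L$ is the $k\times k$ lower triangular matrix with $1-\phi$ on the diagonal and ones below. Put $\beta=\|L\|$ and $\xi=h-m+\frac12$.

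The $k\times k$ lower triangular matrix of ones has norm $1/\big(2\sin\frac\pi{4k+2}\big)$, which is at most $(2k+1)/\pi+0.05$. The matrix $L$ is a convex combination of this matrix and its strictly lower triangular part. Therefore

$$\beta\le\frac2\pi\xi+0.05,\qquad\|L^T\mathbf 1\|^2=\sum_{l=1}^k(l-\phi)^2=\frac{\xi^3-(\frac12-\phi)^3}3-\frac k{12}\le\frac{\xi^3}3.\tag{19}$$

If the second block is absent or $\beta\le m$, then $Q_Y\preceq mI$, and (17) follows from (18). From now on assume $\beta>m$.

*Step 4: A scalar condition.* Let $\lambda=\beta^2/m$, so that $Q_Y\preceq\lambda I$. Put $\kappa=\mathbf 1^TQ_Y\mathbf 1/h>0$ and $\mu=\tau/4+m$. We show that (17) holds if

$$\beta^2-m^2\le\tfrac\tau4(m-\kappa).\tag{20}$$

Condition (20) implies $\lambda<\mu$. By convexity, $\frac1{\mu-x}\le\frac1\mu+\frac x{\mu(\mu-\lambda)}$ for $0\le x\le\lambda$. Consequently,

$$\frac\tau4\cdot\frac{\mathbf 1^T(\mu I-Q_Y)^{-1}\mathbf 1}h\le\frac\tau{4\mu}\Big(1+\frac\kappa{\mu-\lambda}\Big)\le1,$$

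where the last inequality is equivalent to (20). By the Schur complement, $\frac\tau4\Pi+Q_Y\preceq\mu I$. With (18), this gives (17).

*Step 5: $\tau\ge5$.* Here $m=(3\tau+2)/8$ and $\xi\le(5\tau+2)/8$. By (19), $\beta\le0.4\tau+0.21$, and so

$$\beta^2-m^2\le0.02\,\tau^2.$$

Also by (19), the assumption $\beta>m$ forces $h>(1+\frac\pi2)m-\frac12-\frac\pi{40}>0.96\,\tau$. The ratio $\xi^3/h$ increases with $h$, and $(5\tau+2)^3\le14\tau(3\tau+2)^2$. Hence

$$\kappa\le\frac{\xi^3}{3mh}+\frac{(m-\frac12)^2}{2h}\le\frac7{12}m+0.074\,\tau.$$

Thus $m-\kappa\ge\frac5{32}\tau-0.074\,\tau>0.08\,\tau$, which proves (20).

*Step 6: $\tau\le4$.* For $\tau=1$ we have $\beta=m$. For $\tau=2,3,4$ and $n<h<\tau$, the norm $\beta$ is at most $0.05$, $0.73$ and $1.35$, respectively, which is less than $m$. Only the case $h=\tau\in\{2,3,4\}$ remains.

In these cases $Q$ is symmetric and entrywise nonnegative. It suffices to find a positive vector $x$ with $Qx\le\alpha_*x$. The following vectors do this, with $Qx$ rounded upwards.

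| $\tau$ | nonzero budgets $b_j$ | $x$ | $Qx\le$ | $\alpha_*x$ |
|---|---|---|---|---|
| 2 | 0.95, 1.45, 1, 0.5 | 1, 4 | 1.71, 7.54 | 1.95, 7.8 |
| 3 | 0.27, 1.27, 1.77, 2, 1.5, 1, 0.5 | 3, 6, 10 | 7.59, 16.56, 27.12 | 8.31, 16.62, 27.7 |
| 4 | 0.65, 1.65, 2.15, 2.65, 2.5, 2, 1.5, 1, 0.5 | 3, 3, 6, 8 | 9.45, 10.83, 21.05, 28.12 | 10.95, 10.95, 21.9, 29.2 |

The budgets start at $j=1$ for $\tau=2$ and at $j=0$ otherwise. This proves (17) in all cases. ∎

## Appendix D: Proof of Theorem 3

(a) Put $\gamma=g(1)$ and $\rho=(14\tau+1)/18$. The zero-delay pattern gives $\|E\|\ge|\gamma|$. The sawtooth pattern, applied to a constant input, gives

$$\|E\|^2\ge\frac1{\tau+1}\sum_{p=0}^\tau(\tau+p-\gamma)^2=\rho^2+(\rho-\gamma)(3\tau-\rho-\gamma).$$

If $\gamma\ge\rho$, the first pattern has $\|E\|\ge\rho$. Otherwise the second one does, since $2\rho<3\tau$. Both patterns are reversible, so Lemma 2 applies.

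(b) For $G=z^{-a}$ we have $\gamma=a$. The two patterns from (a) show that the gain is at least $\max\{a,\,1.5\tau-a\}$. It remains to treat $0.58\,\tau<a<0.92\,\tau$. Put $l=\tau-a$.

Let packet $0$ arrive at time $\tau$ and be selected. Let packets $\tau+1,\dots,2\tau$ arrive at time $2\tau+1$, and let all other delays be zero. Then $s(k)=k$ for $1\le k<\tau$, and $s(k)=0$ for $\tau\le k\le2\tau$.

Let $x_k=-1$ on the first range, $x_k=1$ on the second, and $x_k=0$ elsewhere. Then $\|x\|^2=2\tau$. The nonzero entries of $E^Tx$ are

- $1,\dots,a-1$ in the columns $2-a,\dots,0$;
- $\tau+a+1$ in each of the columns $1,\dots,l$;
- $\tau+a+1-2j$ in column $l+j$, for $1\le j\le a$;
- $l,\dots,1$ in the columns $\tau+1,\dots,\tau+l$.

Therefore

$$\|E^Tx\|^2=\sum_{j=1}^{a-1}j^2+l(\tau+a+1)^2+a\tau^2+\frac{a^3-a}3+\sum_{j=1}^lj^2.$$

For $a=\tau-1$ this gives

$$\|E\|^2\ge\frac{5\tau^2}6+\frac\tau4+\frac{17}{12}.\tag{21}$$

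For general $a=\theta\tau$, it gives

$$\|E^Tx\|^2\ge\Big(\frac43+\theta-\frac23\theta^3\Big)\tau^3+\Big(2-\frac52\theta^2\Big)\tau^2-\frac a6.$$

The first coefficient is concave in $\theta$ and exceeds $1.734$ at both $\theta=0.58$ and $\theta=0.92$. For $\tau\ge4$ we obtain

$$\|E^Tx\|^2\ge1.734\,\tau^3-0.116\,\tau^2-0.154\,\tau\ge2\tau(0.92\,\tau)^2.$$

For $\tau\le3$, the only pair in the range is $(\tau,a)=(3,2)$, which is covered by (21). ∎
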